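# Minimax Sample Complexity for Multi-Objective Reinforcement Learning against an Opponent: The Chaining Logarithm Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang recently showed that $\widetilde O(SAH^3\varepsilon^{-2}\log m)$ simulator queries in a discounted Markov decision process yield $\varepsilon$-optimal policies for all convex combinations of $m$ known rewards at once. Here $S$ and $A$ count states and actions, and $H$ is the effective horizon. We determine how much of this result survives when an opponent controls some states. For turn-based zero-sum games with polynomially large $S$ and $m$, the minimax sample complexity is

$$
\Theta\!\left(\frac{SAH^4}{\varepsilon^2}\,\log(SA)\,\log m\,\log\Bigl(1+\frac1\varepsilon\Bigr)\right),
\qquad 0<\varepsilon\le cH,
$$

with no hidden logarithms. The bounds match when $A\ge S^{\Omega(1)}$; for smaller $A$, the lower bound has $\log A$ in place of $\log(SA)$. Thus the convex hull can cost a full factor $H$ more than the list of its vertices. The accuracy exponent is three for $\varepsilon\ge1$. For smaller $\varepsilon$, the number of chaining levels is a real statistical cost, and it enters to the first power. The lower bound uses challenges that never occur in optimal play. The upper bound shares one entropy budget among all chaining levels and controls their variances by a local-time inequality.

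## 1 Introduction

A controller with several objectives is often built before their relative importance is known. In multi-objective reinforcement learning (MORL) with linear preferences, the learner knows rewards $r_1,\dots,r_m$ and collects transition data once. It must then return a good policy for any mixture $r_w=\sum_iw_ir_i$. The guarantee is *uniform* if a single high-probability event covers every $w$.

Wang [1] proved that this guarantee costs $\widetilde\Theta(SAH^3\varepsilon^{-2}\min\{S,\log(em)\})$ simulator queries in a discounted Markov decision process (MDP). The upper bound has two ingredients. The first is chaining over $J\asymp\log(H/\varepsilon)$ covers of the reward hull. It uses the Lipschitz dependence of values on rewards and leaves an overhead of $\log(SA)\,J^2$ above the lower bound. The second is a one-sided variance bound for differences of optimal values, which keeps the horizon exponent at three.

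Turn-based zero-sum games are a natural test of both ingredients. Their values are still Lipschitz in the reward. For one reward they have the same sample complexity as MDPs, up to logarithms [6–8], and a list of $m$ rewards costs only a further factor $\log m$.

> *Does the uniform guarantee remain as cheap against an opponent, and which logarithms in the chaining bound are really needed?*

Our contributions are as follows.

**A rate with no hidden logarithms.** Theorem 3.1 gives the rate displayed in the abstract. For $\varepsilon\le1$, the horizon exponent is four, so the theorem of [1] does not extend to games. For $\varepsilon\ge1$, the rate is $SAH^4\varepsilon^{-3}\log(SA)\log m$. At bounded $H$, the overhead $\log(SA)\,J^2$ can be lowered to $\log(SA)\,J$, and no proof that remains valid for games can lower it further.

**A lower bound in which all scales contribute.** In our games, a preference encodes long bit strings. The maximizer is paid for announcing bits, and the minimizer may challenge an announcement. Challenges never occur in optimal play, so the same weak reward signal enforces honesty in every round. Each challenge examines only one scale, so many scales can be enforced together. Their estimation errors then add.

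**Chaining with a shared entropy budget.** A separate cover at every level pays $\log m$ each time. We build a tree of covers in which the corresponding costs sum to at most $4\log m$ along each relevant path (Lemma 4.2). The variance argument of [1] is unavailable, because a difference of game values has drift bounded above at one player's states and below at the other's. We replace it by joint concentration over rows and a local-time inequality (Lemmas 4.3 and 4.4).

### 1.1 Related work

**One reward.** The rate $\widetilde\Theta(SAH^3/\varepsilon^2)$ is known for MDPs [2–4] and turn-based games [6–8]. Zurek and Chen [5] give constant-factor bounds for MDPs with sample allocations fixed in advance. The absorbing-state device that we extend comes from [3].

**Many rewards.** The closest work is [1]. Zhou et al. [9] earlier obtained a value-estimation bound linear in $m$, and Chen and Zhang [10] treat finite reward lists in episodic MDPs. For episodic vector-valued MDPs and games, Yu et al. [11] and Miryoosefi and Jin [12] give upper bounds with a factor $\min\{m,S\}$. Their access model differs from ours.

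**Chaining.** Telescoping a convex functional across scales is the idea behind Talagrand's ellipsoid theorem [13] and van Handel's interpolation method [14]. Lemma 4.2 applies that idea to Shannon entropy. Foster and Rakhlin [15] bound the complexity of $\ell_\infty$-Lipschitz images up to logarithmic factors.

**Verification and coding.** Our claims and challenges are modeled on refereed games [16]. Checking a claimed block against a fingerprint is the annotation protocol for the index problem [17]; see also [18]. We compress the fingerprints by a random access code [19] built from a Kashin representation [20]. Rare exits and the selection of an action by a code in the preference are taken from [1].

| Work | Model and rewards | Upper bound $\times\varepsilon^2/(SA)$ | Lower bound $\times\varepsilon^2/(SA)$ |
|---|---|---|---|
| [2], [6–8] | game, one reward | $\widetilde O(H^3)$ | $H^3$ |
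| Wang [1] | MDP, hull | $H^3\log(SA)\log m\,\log^2\frac H\varepsilon$ | $H^3\log m$ |
| This paper | game, hull | $H^4\log(SA)\log m\,\log(1+\frac1\varepsilon)$ | $H^4\log A\,\log m\,\log(1+\frac1\varepsilon)$ |

*Table 1. Simulator queries, up to constants. The last two rows are stated under the conditions of Theorem 3.1.*

## 2 Problem formulation

### 2.1 Model and reward class

A turn-based game has $S$ states and $A$ actions. Each state belongs to a known player, Max or Min, who chooses the action there. The transition kernel $P$ is unknown. The discount factor $\gamma$ is known, and $H=(1-\gamma)^{-1}$. An MDP is a game in which Max owns every state.

The learner knows $r_1,\dots,r_m\in[0,1]^{SA}$. For $w$ in the simplex $\Delta_m$, put $r_w=\sum_iw_ir_i$, and let $\mathcal R$ be the set of these mixtures. Strategies $\mu$ of Max and $\nu$ of Min may be randomized and history-dependent. Write

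$$
V_r^{\mu,\nu}(s)=\mathbb E_s^{\mu,\nu}\sum_{t\ge0}\gamma^tr(s_t,a_t),
\qquad
V_r^*(s)=\sup_\mu\inf_\nu V_r^{\mu,\nu}(s).
$$

### 2.2 Simulator access and the simultaneous guarantee

A query names a state–action pair, called a *row*, and returns an independent draw from $P(\cdot\mid s,a)$. Queries may be adaptive. The learner then outputs a rule $w\mapsto\widehat\mu_w$, which succeeds if

$$
\inf_\nu V_{r_w}^{\widehat\mu_w,\nu}(s)\ge V_{r_w}^*(s)-\varepsilon
\qquad\text{for all }w\in\Delta_m\text{ and all }s. \tag{1}
$$

For MDPs, this is the guarantee of [1]. The upper bound also serves Min, by exchanging the players.

### 2.3 Notation and standard facts

The letters $c,C$ denote positive universal constants that may change between occurrences. For a kernel $K$, write $Kf(s,a)=\sum_{s'}K(s'\mid s,a)f(s')$. A deterministic stationary strategy pair $\pi$ induces a stochastic matrix $K_\pi$ and a reward vector $r_\pi$.

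The game value $v_r(K)\in[0,H]^S$ is the unique solution of $v(s)=\operatorname{opt}_a[r(s,a)+\gamma Kv(s,a)]$, where opt is max or min according to the owner of $s$. Greedy strategies are optimal [21]. Every stationary strategy has a deterministic stationary best response. Changing the reward by $\eta$ in the supremum norm changes every value by at most $H\eta$.

Let $\widehat P$ be the empirical kernel from $n\ge3$ samples per row. Fix a row, a function $h$ with $\|h\|_\infty\le B$, and $x>0$. Bernstein's inequality and its empirical version [22], in the form of [1, Lemma 4.2], show that with probability at least $1-6e^{-x}$,

$$
|(\widehat P-P)h|\le2\sqrt{x\,K(h^2)/n}+8Bx/n
\qquad\text{for both }K\in\{P,\widehat P\}. \tag{2}
$$

## 3 Main result: minimax sample complexity

Let $N^*$ be the least query budget with which some learner achieves (1) with probability at least $3/4$, for every game and every dictionary of $m$ rewards.

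**Theorem 3.1 (Minimax rate against an opponent).** *There are universal constants $c,C$ with the following property. Suppose that $A\ge2$, $H\ge2$, $0<\varepsilon\le cH$, and*

$$
\lceil\log_AS\rceil\le H\le S,
\qquad
\min\{S,m\}\ge\Bigl(\frac H\varepsilon\log(SAm)\Bigr)^C. \tag{3}
$$

*Then*

$$
c\,\frac{SAH^4}{\varepsilon^2}\log A\,\log m\,\log\Bigl(1+\frac1\varepsilon\Bigr)
\le N^*\le
C\,\frac{SAH^4}{\varepsilon^2}\log(SA)\log m\,\log\Bigl(1+\frac1\varepsilon\Bigr).
$$

By comparison, the list $r_1,\dots,r_m$ needs only $\widetilde O(SAH^3\varepsilon^{-2}\log m)$ queries. To see this, apply Theorem 4.1 below to each reward separately, with failure probability $1/(4m)$ and a common dataset.

**Algorithm.** Every row is sampled equally often. The requested reward is rounded along the tree of Lemma 4.2, and the empirical game is solved for the rounded reward.

**Proof structure.** Section 4 proves the upper bound, Section 5 proves the lower bound, and Section 6 combines them.

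The following count explains the rate. Value increments of size $B$ have entropy of order $(H/B)^2\kappa_B\log(SA)$, where $\sum_B\kappa_B\lesssim\log m$ over dyadic $B\in[\varepsilon,H]$. Their accumulated sampling error has variance of order $H^2\min\{B,B^2\}/n$. Cauchy–Schwarz across scales produces the factor $\sum_B\min\{1,1/B\}\asymp\log(1+1/\varepsilon)$. The lower bound makes this step tight.

## 4 The reward-hull upper bound

Fix $0<\varepsilon\le H$ and $0<\delta<1$, and define

$$
J=\Bigl\lceil\log_2\frac{4H}\varepsilon\Bigr\rceil,\qquad
\eta_j=2^{-j},\qquad
B_j=16H\eta_j,\qquad
\zeta=\frac{\varepsilon}{192HJ}.
$$

Then $B_j\ge2\varepsilon\ge\zeta$ for $j\le J$. Let $\mathcal G$ be a grid of mesh at most $\zeta$ in $[0,H]$, with at most $H/\zeta+2$ points. Put $L=\log(28SA|\mathcal G|^2/\delta)$.

**Theorem 4.1 (Upper bound).** *For all $S,A,m\ge1$, there is a learner that achieves (1) with probability at least $1-\delta$ from any $n\ge CU/\varepsilon^2$ samples per row, where*

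$$
U=H^4\log(4SA)\log m\,\log(1+1/\varepsilon)+H^3J^2L.
$$

### 4.1 Reward covers with a shared budget

Put $k_j=\lceil8\eta_j^{-2}\log(4SA)\rceil$. We use the same symbol for a tree node and the reward that labels it.

**Lemma 4.2.** *There is a countable rooted tree labeled by elements of $\mathcal R$, with an integer cost $t(z)\ge1$ at each non-root node, that has two properties.*

1. *The children $z'$ of any node satisfy $\sum_{z'}e^{-5t(z')}\le1/2$.*
2. *Every $r\in\mathcal R$ has a path $z_0,z_1,\dots$ from the root and numbers $\kappa_j\ge0$ such that*

$$
\|r-z_j\|_\infty\le\eta_j,\qquad
t(z_j)\le1+k_j\kappa_j\quad(j\ge1),\qquad
\sum_{j\ge1}\kappa_j\le4\log m.
$$

*Proof.* Label the root by any element of $\mathcal R$. For a node $z$ at depth $j-1$, let $p_z$ maximize the Shannon entropy $\operatorname{Ent}$ on the nonempty compact convex set

$$
\mathcal K_z=\{w\in\Delta_m:\|r_w-z\|_\infty\le3\eta_j\}.
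$$

For each integer $t\ge1$, the children of cost $t$ form a maximal subset of $\{r_w:\operatorname{KL}(w\|p_z)\le t/k_j\}$ with pairwise distances greater than $\eta_j/2$.

Suppose there are $M$ such children. Choose one uniformly, and draw $k_j$ independent indices from its preference $w$. By Hoeffding's inequality, the average of the drawn rewards is within $\eta_j/4$ of $r_w$ with probability at least $1-2SAe^{-k_j\eta_j^2/8}\ge1/2$. In that case it identifies the child. The mutual information between the child and the indices is at most $\max_w\operatorname{KL}(w^{\otimes k_j}\|p_z^{\otimes k_j})\le t$. Fano's inequality gives $\frac12\log M\le t+\log2$, so $M\le4e^{2t}$. Property 1 follows because $\sum_{t\ge1}4e^{-3t}<1/2$.

Now fix $r$, and let $\mathsf E(\eta)=\max\{\operatorname{Ent}(w):\|r_w-r\|_\infty\le\eta\}$. This function is nondecreasing and takes values in $[0,\log m]$. Hence the numbers $\kappa_j=\mathsf E(8\eta_j)-\mathsf E(\eta_j/2)$ sum to at most $4\log m$.

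Suppose $z=z_{j-1}$ is within $2\eta_j$ of $r$, as the root is for $j=1$. Let $w$ attain $\mathsf E(\eta_j/2)$. Then $w\in\mathcal K_z$ and $\|r_{p_z}-r\|_\infty\le5\eta_j$. The Pythagorean inequality for entropy maximization over a convex set [23] gives

$$
\operatorname{KL}(w\|p_z)\le\operatorname{Ent}(p_z)-\operatorname{Ent}(w)\le\kappa_j.
$$

Some child of cost $1+\lfloor k_j\kappa_j\rfloor$ is therefore within $\eta_j/2$ of $r_w$. Take it as $z_j$. ∎

Let $\Lambda(z)$ be five times the total cost on the path to $z$. Property 1 gives $\sum_{z\ne z_0}e^{-\Lambda(z)}\le\sum_{j\ge1}2^{-j}=1$.

### 4.2 Joint concentration of the value increments

Let $(K^0,K^1)$ be either $(P,\widehat P)$ or $(\widehat P,P)$. Write $\mathcal T_\theta(x)=\operatorname{sign}(x)(|x|-\theta)_+$. Set $\theta_j=4H\eta_j$ for $j<J$, and $\theta_J=0$. For a state $s$ and a node $z$ at depth $j\le J$, define the function

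$$
g_{z,s}=\mathcal T_{\theta_j}\bigl(v_z(K^0)-v_z(K^0)(s)\bigr).
$$

If $z$ has parent $z^-$, let $h_{z,s}$ be $g_{z,s}-g_{z^-,s}$ clipped to $[-B_j,B_j]$. Perturbing both value vectors by at most $\zeta$ changes $h_{z,s}$ by at most $4\zeta$.

The next lemma charges $\Lambda(z)$ once for all rows together.

**Lemma 4.3.** *With probability at least $1-\delta$, the following holds for both choices of $(K^0,K^1)$ and every node $z$ at depth $1\le j\le J$. There are numbers $X(s,a)\ge0$ with $\sum_{s,a}X(s,a)\le2\Lambda(z)$ such that, at every row $(s,a)$,*

$$
|(\widehat P-P)h_{z,s}|\le2\sqrt{\frac{(2L+X)\,K^1(h_{z,s}^2)}n}+\frac{12B_j(2L+X)}n+12\zeta. \tag{4}
$$

*Proof.* For a fixed function bounded by $B_j$ and a fixed row, let $Z$ be the least $x\ge0$ for which (2) holds. Then $\mathbb P(Z>x)\le6e^{-x}$, so $\mathbb Ee^{Z/2}\le7$.

Fix $z$ and a set $I$ of $k\ge1$ rows. In the empirical game, make all states appearing in $I$ terminal, with prescribed values. The resulting value vector depends only on samples at other states. By contraction, it is $1$-Lipschitz in the terminal values. It equals the original empirical value vector when the terminal values are taken from that vector.

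Choose terminal values from $\mathcal G$ for each of the rewards $z$ and $z^-$. Use the two resulting vectors in the definition of $h_{z,s}$ to obtain proxies $\widetilde h_s$. There are at most $|\mathcal G|^{2k}$ choices. Add one further choice, which uses the true value vectors.

For each choice, condition on the samples at the nonterminal states. The proxies are then fixed, and the variables $Z$ of the rows in $I$ are independent. Therefore

$$
\mathbb P\Bigl(\sum_IZ>2\Lambda(z)+2kL\Bigr)\le7^ke^{-\Lambda(z)-kL}.
$$

A union bound over $z$, $I$, and the choices has total probability at most

$$
\sum_{k\ge1}2\bigl(7SA|\mathcal G|^2e^{-L}\bigr)^k=\sum_{k\ge1}2(\delta/4)^k\le\delta.
$$

On the complementary event, let $Z'(s,a)$ be the least $x\ge0$ for which (4) holds with $x$ in place of $2L+X$. For every $I$, some choice satisfies $\|h_{z,s}-\widetilde h_s\|_\infty\le4\zeta$ for all $s$. For that choice,

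$$
|(\widehat P-P)h_{z,s}|\le8\zeta+2\sqrt{Z/n}\,\Bigl(\sqrt{K^1(h_{z,s}^2)}+4\zeta\Bigr)+8B_jZ/n.
$$

Since $8\zeta\sqrt{Z/n}\le4\zeta+4B_jZ/n$, we have $Z'\le Z$ on $I$. Thus $\sum_IZ'\le2\Lambda(z)+2|I|L$ for every $I$. Take $I=\{Z'>2L\}$ and $X=(Z'-2L)_+$. ∎

### 4.3 A local-time bound

A bounded process that is nearly a submartingale cannot make many large jumps from the same state. The second inequality below expresses this by a discrete form of Tanaka's argument.

**Lemma 4.4.** *Let $Q$ be a stochastic matrix, and let $d$ be a row of $(I-\gamma Q)^{-1}$. Suppose that $f\in[0,H]^S$ and $f-Qf\le\beta$, where $\beta\ge0$. Let $M\ge\max\{H,\sum_sd(s)\beta(s)\}$, and write $F_s=f-f(s)$. Then*

$$
\sum_sd(s)\,Q(F_s^2)(s)\le3HM,
\qquad
d(s)\,Q|F_s|(s)\le4M\quad\text{for every }s.
$$

*Proof.* Let $s_0$ index the row $d$, whose entries are nonnegative and sum to $H$. If $0\le g\le G$, then

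$$
\sum_sd(s)(Qg-g)(s)=-g(s_0)+(1-\gamma)\sum_sd(s)\,Qg(s)\le G. \tag{5}
$$

For $g=f^2$, we have

$$
(Qg-g)(s)=Q(F_s^2)(s)+2f(s)(Qf-f)(s)\ge Q(F_s^2)(s)-2H\beta(s).
$$

Together with (5), this proves the first claim.

For the second, fix $s$ and take $g=(F_s)_+$. Jensen's inequality gives $Qg-g+\beta\ge0$ at every state. By (5), the $d$-weighted sum of these terms is at most $2M$. Keeping only the term at $s$, where $g(s)=0$, gives $d(s)(Qg(s)+\beta(s))\le2M$. Finally,

$$
Q|F_s|(s)=2Qg(s)+(f-Qf)(s)\le2Qg(s)+\beta(s).\qquad∎
$$

### 4.4 Strategy comparison and completion of the proof

*Proof of Theorem 4.1.* Work on the event of Lemma 4.3. Given $r\in\mathcal R$, take its path from Lemma 4.2 and put $q=z_J$. Return a greedy optimal Max strategy $\widehat\mu$ for $q$ in $\widehat P$.

**Reducing to one error term.** Let $f=v_q(K^0)$. Let $\pi=(\mu,\nu)$, where $\mu$ is greedy optimal in $K^0$ and $\nu$ is a deterministic stationary best response to $\mu$ in $K^1$. Put

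$$
Q=K^1_\pi,\qquad e=|(K^1_\pi-K^0_\pi)f|,\qquad E=\|(I-\gamma Q)^{-1}e\|_\infty.
$$

The Bellman equation gives $f\le q_\pi+\gamma K^0_\pi f\le q_\pi+\gamma Qf+e$. Hence $\mu$ guarantees at least $f-E$ in $K^1$. Also $f-Qf\le1+e$, so Lemma 4.4 applies with $M=H+E$. Let $d$ be the row of $(I-\gamma Q)^{-1}$ that attains $E$.

**Bounding one level.** The function $v_{z_j}(K^0)-v_{z_j}(K^0)(s)$ is within $\theta_j$ of $F_s$. Therefore $g_{z_j,s}$ lies pointwise between $0$ and $F_s$, within $2\theta_j$ of $F_s$. Moreover $g_{z_0,s}=0$ and $g_{z_J,s}=F_s$. It follows that clipping has no effect on this path, and

$$
F_s=\sum_{j=1}^Jh_{z_j,s},\qquad|h_{z_j,s}|\le\min\{|F_s|,B_j\}.
$$

Write $u_j(s)=Q(h_{z_j,s}^2)(s)$ and $b_j=\min\{B_j,\sqrt{B_j}\}$. Lemma 4.4 gives

$$
\sum_sd(s)\sqrt{u_j(s)}\le H\sqrt{3M},\qquad
\sum_sd(s)^2u_j(s)\le\min\{H^2B_j^2,\,4HMB_j\}\le4HMb_j^2.
$$

Multiply (4) at $(s,\pi(s))$ by $d(s)$, and sum over $s$ and $j$. Use $\sqrt{2L+X}\le\sqrt{2L}+\sqrt X$, and apply Cauchy–Schwarz over $s$ to the terms containing $\sqrt X$. With $\Lambda_j=\Lambda(z_j)$, we obtain

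$$
E\le C\sqrt{\frac{HM}n}\Bigl(J\sqrt{HL}+\sum_jb_j\sqrt{\Lambda_j}\Bigr)
+\frac{CH}n\Bigl(HL+\sum_jB_j\Lambda_j\Bigr)+\frac\varepsilon{16}. \tag{6}
$$

**Summing the levels.** The sequence $b_j$ decreases geometrically, and $b_j/\eta_j=16H\min\{1,B_j^{-1/2}\}$. Lemma 4.2 and Cauchy–Schwarz over $j$ give

$$
\sum_jb_j\sqrt{\Lambda_j}\le C\sum_jb_j\sqrt{t(z_j)}
\le C\sqrt H+CH\Bigl(\log(4SA)\log m\sum_{j=1}^J\min\{1,B_j^{-1}\}\Bigr)^{1/2}.
$$

Since $B_J\ge2\varepsilon$, the last sum is at most $C\log(1+1/\varepsilon)$. Similarly,

$$
\sum_jB_j\Lambda_j\le C\sum_jB_jt(z_j)\le CH+C\frac{H^2}\varepsilon\log(4SA)\log m.
$$

Because $\varepsilon\le H$ and $H\log(1+1/\varepsilon)\ge\log2$, inequality (6) becomes

$$
E\le C\sqrt{\Bigl(1+\frac EH\Bigr)\frac Un}+\frac{CU}{n\varepsilon}+\frac\varepsilon{16}.
$$

With a large enough constant in the sample size, the right side is at most $(3\varepsilon+E)/16$. Thus $E\le\varepsilon/4$.

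**Comparing in both directions.** The choice $K^0=P$ gives $v_q(\widehat P)\ge v_q(P)-\varepsilon/4$. The choice $K^0=\widehat P$ shows that $\widehat\mu$ guarantees $v_q(\widehat P)-\varepsilon/4$ in the true game. Replacing $q$ by $r$ loses at most $2H\eta_J\le\varepsilon/2$. The event used does not depend on $r$, so (1) holds. ∎

## 5 The lower bound

We first record a form of Kashin's representation [20]. It lets a single random sign carry a weak signal about each of $M$ coordinates.

**Lemma 5.1.** *For every integer $M\ge1$, there are $\phi_1,\dots,\phi_{100M}\in\{\pm1\}^M$ such that every $x\in\mathbb R^M$ with $\|x\|_\infty\le1/(2\sqrt M)$ can be written as $x=\frac1{100M}\sum_i\lambda_i\phi_i$ with all $|\lambda_i|\le1$.*

*Proof.* Draw the $\phi_i$ independently and uniformly. For a Euclidean unit vector $a$, Khintchine's inequality [24] gives $\mathbb E|\langle\phi_1,a\rangle|\ge1/\sqrt2$. Symmetrization and contraction [25] give

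$$
\mathbb E\sup_{\|a\|_2=1}\Bigl(\mathbb E|\langle\phi_1,a\rangle|-\frac1{100M}\sum_i|\langle\phi_i,a\rangle|\Bigr)
\le2\,\mathbb E\Bigl\|\frac1{100M}\sum_i\phi_i\Bigr\|_2\le\frac15.
$$

Hence some realization satisfies $\frac1{100M}\sum_i|\langle\phi_i,a\rangle|\ge\|a\|_2/2$ for all $a$. The left side is the support function of the convex set of representable vectors. That set therefore contains the Euclidean ball of radius $1/2$. ∎

We also fix $SA$ codewords in $\{\pm1\}^\ell$, where $\ell=\lceil16\log(SA)\rceil$, with pairwise inner products at most $\ell/2$. They exist because a random pair violates this condition with probability at most $e^{-\ell/8}\le(SA)^{-2}$.

**Theorem 5.2 (Lower bound).** *Under the hypotheses of Theorem 3.1, a learner that achieves (1) with probability at least $3/4$ on every instance, using at most $N$ queries, must have*

$$
N\ge c\,\frac{SAH^4}{\varepsilon^2}\log A\,\log m\,\log\Bigl(1+\frac1\varepsilon\Bigr).
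$$

*Queries may be adaptive, and output strategies may be randomized and history-dependent.*

*Proof.* Symbols introduced in this proof are independent of those in Section 4. We use rewards in $[-3,3]$. The map $r\mapsto(r+3)/6$ normalizes them, so the learner has accuracy $\bar\varepsilon=6\varepsilon$ in our units.

**Choosing the scales.** Set

$$
D=\lceil\log_AS\rceil,\qquad
p=\frac1{\max\{D,2^{36}\bar\varepsilon\}},\qquad
J=\Bigl\lfloor\log_2\frac1{2^{35}p\bar\varepsilon}\Bigr\rfloor.
$$

For $\varepsilon\le2^{-39}H$, we have $1/H\le p\le1/D$ and $2\le2^J\le H/\varepsilon$. For $j\in[J]$, put

$$
h=\lfloor\log_2(A\sqrt S)\rfloor,\quad
\tau=\Bigl\lfloor\frac{\log_2m}{2J}\Bigr\rfloor,\quad
M_j=4^j\lfloor pH\rfloor^2,\quad
d_j=\tau M_jh,\quad
g_j=\frac1{8\sqrt{M_j}}.
$$

Condition (3) ensures $\tau\ge1$.

A *pattern* is a tuple $\sigma=(\sigma_1,\dots,\sigma_J)$ with $\sigma_j\in\{\pm1\}^{d_j}$. We split $\sigma_j$ into blocks $\sigma_j^{e,k}\in\{\pm1\}^h$, indexed by $(e,k)\in[\tau]\times[M_j]$. The overlap of two patterns is

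$$
\operatorname{ov}(\theta,\sigma)=\frac1J\sum_j\frac{\langle\theta_j,\sigma_j\rangle}{d_j}\in[-1,1].
$$

A state that is left with probability $p$ at each step has expected discounted sojourn time $T=(1-\gamma(1-p))^{-1}$. The expected discount on leaving it is $\omega=\gamma pT=1-T/H$. Write $\Gamma=\gamma^D$. Then $1/2\le pT\le1$ and $\omega,\Gamma\ge1/4$.

Finally, define

$$
\beta=\frac{128\bar\varepsilon}H,\qquad
\alpha=\frac{2^{15}\beta}{\omega\Gamma}\le\frac{2^{26}\bar\varepsilon}H,\qquad
\alpha_j=\frac{2^j\alpha}J.
$$

These choices give

$$
Hg_j\ge\frac{2^{-j}}{8p}\ge2^{32}\bar\varepsilon,
\qquad
\sum_j\alpha_j\le2^J\alpha\le\frac{2^{-9}}{pH}. \tag{7}
$$

**Constructing the game.** A *menu* lets one player choose among $k\le S$ destinations in exactly $D$ steps. It is a deterministic $A$-ary tree with at most $\sum_{i=1}^D\lceil k/A^i\rceil\le k+D$ states. Surplus actions duplicate existing ones. Play proceeds as follows.

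1. At the *hub*, Max uses a menu either to quit to an absorbing state or to enter a set $\mathcal X$ of $\lfloor S/4\rfloor$ decision states, at a state of its choice.

2. Each row $(x,a)$ with $x\in\mathcal X$ carries an unknown pattern $\theta=\Theta_{x,a}$. Max chooses $a$, and the game stays at $x$ with probability $1-p$. Otherwise it moves to an outcome $y=(\iota,\xi)\in[d_J]\times\{\pm1\}^J$ drawn from
$$
q_\theta(y)=\frac{1+\sum_j\alpha_j\xi_j\theta_j(\iota_j)}{d_J2^J}.
$$
Here $\iota_j\in[d_j]$ is congruent to $\iota$ modulo $d_j$. Since $d_j$ divides $d_J$, a uniform $\iota$ gives a uniform $\iota_j$.

3. At $y$, Max uses a menu to make a *claim* $b\in\{\pm1\}^J$. This leads to a payment state $(y,b)$, which is left with probability $p$ at each step.

4. Min then uses a menu either to *accept*, returning play to the hub, or to *challenge* one scale $j$.

5. After a challenge, Max uses a menu to enter one of $\lceil\sqrt S\rceil$ absorbing Max states reserved for $(y,b,j)$. Let $(e,k)$ be the block containing position $\iota_j$. The rows of these states enumerate, with repetition, all *witnesses* $u\in\{\pm1\}^h$ whose entry at that position of the block equals $b_j$.

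Only the rows in step 2 depend on $\Theta$.

Put $\Xi=(H/\varepsilon)\log(SAm)$. Each of $2^J,d_J,D,\ell$ is at most a fixed power of $\Xi$. Steps 3–5 therefore use at most $\Xi^{O(1)}\sqrt S\le S/4$ states, by (3). The hub menu, the quitting state, and $\mathcal X$ use at most $S/2+D+2\le3S/4$ states. Unused states are absorbing.

**Encoding a pattern in a preference.** Assign distinct codewords $\chi_{x,a}$ to the decision rows. Separately, assign distinct codewords $\chi_u$ to the strings $u\in\{\pm1\}^h$. Let $\phi^j_i$ be the vectors of Lemma 5.1 in dimension $M_j$, repeated periodically to the common length $100M_J$.

There is one objective for each triple $(l,i,z)$, where $l\in[\ell]$, $i\in[100M_J]$, and $z$ consists of signs $z_0$ and $z_{j,e}$ for $(j,e)\in[J]\times[\tau]$. Its rewards are as follows.

| Location | Reward |
|---|---|
| decision row $(x,a)$ | $z_0\chi_{x,a}(l)-1-15\beta$ |
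| payment state $(y,b)$ | $F_y(b)=2^{-11}\sum_j2^{-j}\xi_jb_j$ |
| witness $u$ for block $(e,k)$ at scale $j$ | $z_{j,e}\,\phi^j_i(k)\,\chi_u(l)-3g_j$ |
| elsewhere | $0$ |

The number of objectives is $200\ell M_J2^{\tau J}\le\Xi^{O(1)}\sqrt m\le m$. Pad the dictionary with duplicates.

Fix a target row $(x^*,a^*)$ and a pattern $\sigma$. Since $4g_j=1/(2\sqrt{M_j})$, Lemma 5.1 supplies $\lambda^{j,e,l}_i\in[-1,1]$ with

$$
\frac1{100M_J}\sum_i\lambda_i^{j,e,l}\phi_i^j(k)=4g_j\,\chi_{\sigma_j^{e,k}}(l)\qquad\text{for all }k\in[M_j].
$$

Draw $l$ and $i$ independently and uniformly, set $z_0=\chi_{x^*,a^*}(l)$, and draw each $z_{j,e}$ with conditional mean $\lambda_i^{j,e,l}$. The law of $(l,i,z)$ is a preference $w$, under which:

- the target row has reward $-15\beta$, and every other decision row has reward at most $-1/2-15\beta$;
- a witness $u$ has reward $4g_j\langle\chi_{\sigma_j^{e,k}},\chi_u\rangle/\ell-3g_j$, which equals $g_j$ if $u=\sigma_j^{e,k}$ and is at most $-g_j$ otherwise.

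**False claims do not pay.** The truthful claim at $y$ is $b^*(y)=(\sigma_j(\iota_j))_j$. Let $\nu^*$ accept truthful claims and otherwise challenge the first false bit. This strategy does not depend on the kernel.

Suppose the first false bit is $j$. The payment increases by at most $2^{-10}\sum_{i\ge j}2^{-i}\le2^{-9-j}$ per step, for a discounted gain of at most $2^{-9-j}T$. After the challenge, every available witness differs from the true block. By (7), the discounted penalty is at least $\omega\Gamma^2Hg_j\ge2^{-9-j}T$. Thus, against $\nu^*$, the expected discounted reward from $y$ until the next visit to the hub is at most $\Gamma TF_y(b^*(y))$. Equality holds for the truthful claim.

Orthogonality of the signs $\xi_j$ gives

$$
\mathbb E_{y\sim q_\theta}F_y(b^*(y))=2^{-11}\alpha\operatorname{ov}(\theta,\sigma).
$$

Credit this reward to the preceding step at the decision state. Since $\gamma p\Gamma T\,2^{-11}\alpha=16\beta$, every Max strategy satisfies

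$$
V^{\mu,\nu^*}_{r_w}(\mathrm{hub})\le\mathbb E\sum_t\gamma^t\mathbf 1\{s_t\in\mathcal X\}\,G(s_t,a_t), \tag{8}
$$

where

$$
G(x,a)=r_w(x,a)+16\beta\operatorname{ov}(\Theta_{x,a},\sigma).
$$

Equality holds in (8) if all claims are truthful. At the target row, $G=\beta(16\operatorname{ov}(\Theta_{x^*,a^*},\sigma)-15)$. At every other decision row, $G\le\beta-1/2\le-\beta$.

**One rule cannot serve two distant models.** Suppose that $\operatorname{ov}(\Theta_{x^*,a^*},\Theta'_{x^*,a^*})\le7/8$ for some row. Use the preference for that row and the pattern $\sigma=\Theta_{x^*,a^*}$. In model $\Theta'$, all decision rows have $G\le-\beta$, and quitting guarantees $0$. In model $\Theta$, all decision rows have $G\le\beta$, with equality at the target.

In model $\Theta$, let Max always choose the target row, claim truthfully, and present the true block when challenged. If Min always accepts, a full cycle has expected discount $\Gamma^3\omega^2$. The hub value is then

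$$
W=\frac{\beta\,\Gamma T}{1-\Gamma^3\omega^2}.
$$

We have $W\le\beta H=128\bar\varepsilon$. Also $1-\Gamma^3\omega^2\le(3D+2T)/H\le8T/H$, so $W\ge\beta H/32$. A challenge leads to continuation value $\Gamma Hg_j\ge W$, by (7). Always accepting is therefore a best response, and the game value at the hub is at least $\beta H/32$.

Suppose one strategy $\mu$ is $\bar\varepsilon$-optimal in both models. Let $O$ and $O'$ be the expected discounted times spent in $\mathcal X$ under $(\mu,\nu^*)$ in the two models. Inequality (8) gives $O\ge H/32-\bar\varepsilon/\beta$ and $O'\le\bar\varepsilon/\beta$. Hence $O-O'\ge H/64$.

On the other hand, $\mu$ cannot distinguish the models during play. By (7) and $\operatorname{KL}\le\chi^2$, corresponding rows have relative entropy at most $8p(\sum_j\alpha_j)^2\le2^{-15}/H$. The chain rule, Pinsker's inequality, and $\sum_t\gamma^t\sqrt t\le H^{3/2}$ give

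$$
O-O'\le\sum_t\gamma^t\sqrt{2^{-16}t/H}\le H/256.
$$

This is a contradiction. If one rule succeeds in both models, their patterns must therefore have overlap greater than $7/8$ at every decision row.

**Counting simulator queries.** Draw all bits of $\Theta$ independently and uniformly. Let $Z$ consist of the learner's transcript and random seed. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $Z$. By Jensen's inequality, the output succeeds in both models with probability at least $(3/4)^2$.

Some decision row is queried at most $\bar n=N/(A|\mathcal X|)$ times in expectation. Write $\theta,\theta'$ for its two patterns. The preceding step gives

$$
\mathbb E\operatorname{ov}(\theta,\theta')\ge\frac9{16}\cdot\frac78-\frac7{16}=\frac7{128}. \tag{9}
$$

Fix $j$, and condition on all bits other than $\theta_j$. Compare the model with the reference model in which the $j$th term is deleted from $q_\theta$. A query to this row contributes relative entropy at most $2p\alpha_j^2$, and other queries contribute none. Since $\theta_j$ is independent of the remaining bits, the adaptive chain rule gives

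$$
I(\theta_j;Z)\le I(\theta_j;Z\mid\text{other bits})\le2\bar np\alpha_j^2.
$$

Pinsker's inequality and independence of the bits now give

$$
\mathbb E\langle\theta_j,\theta_j'\rangle
=\sum_i\mathbb E\bigl[\mathbb E(\theta_j(i)\mid Z)^2\bigr]
\le2\sum_iI(\theta_j(i);Z)\le2I(\theta_j;Z)\le4\bar np\alpha_j^2.
$$

The ratio $\alpha_j^2/d_j=\alpha^2/(J^2\tau h\lfloor pH\rfloor^2)$ is the same at every scale. Averaging over $j$ and using (9), we obtain

$$
N\ge c\,\frac{SAH^4}{\varepsilon^2}\cdot h\cdot\tau J\cdot pJ.
$$

It remains to estimate the last three factors. We have $\tau J\ge\frac14\log_2m$ and $h\ge c\log(SA)\ge cD\log A$. If $p=1/D$, then $1/\varepsilon\le C2^J$, so $J\ge c\log(1+1/\varepsilon)$. Otherwise $p\ge c/\varepsilon\ge c\log(1+1/\varepsilon)$. In both cases $pJ\ge cD^{-1}\log(1+1/\varepsilon)$, which completes the proof. ∎

## 6 Assembling the minimax rate

*Proof of Theorem 3.1.* The lower bound is Theorem 5.2. For the upper bound, take $\delta=1/4$ in Theorem 4.1, with $J$ and $L$ as in Section 4. Condition (3) gives $L\le C\log(SA)$ and $J\le C\log m$. Bernoulli's inequality also gives

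$$
J\le C\log(1+H/\varepsilon)\le CH\log(1+1/\varepsilon).
$$

The term $H^3J^2L$ in $U$ is therefore at most a constant times the first term. Multiplying the number of samples per row by $SA$ proves the theorem. ∎

## 7 Discussion

The $H^3$ rate of [1] depends on having a single controller, although the corresponding rates for one reward and for a finite list do not. With an opponent, the reward hull costs an extra horizon factor for $\varepsilon\le1$. Of the two chaining factors in [1], one comes from paying for the dictionary again at every level and can be removed. The other is necessary for games.

The lower bound uses the opponent essentially and makes no claim about the logarithms needed for MDPs. It shows that removing them requires a property that games lack, such as convexity of the optimal value in the preference. We leave open the gap between $\log A$ and $\log(SA)$ when $A=S^{o(1)}$. We have not optimized constants or analyzed computation.

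## References

1. Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
2. M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
3. A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
4. G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.
5. M. Zurek, Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
6. A. Sidford, M. Wang, L. F. Yang, Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. *AISTATS*, 2020.
7. K. Zhang, S. Kakade, T. Başar, L. F. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *NeurIPS*, 2020.
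8. Q. Cui, L. F. Yang. Minimax sample complexity for turn-based stochastic game. *UAI*, 2021.
9. D. Zhou, J. Chen, Q. Gu. Provable multi-objective reinforcement learning with generative models. arXiv:2011.10134, 2020.
10. Z. Chen, Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
11. T. Yu, Y. Tian, J. Zhang, S. Sra. Provably efficient algorithms for multi-objective competitive RL. *ICML*, 2021.
12. S. Miryoosefi, C. Jin. A simple reward-free approach to constrained reinforcement learning. *ICML*, 2022.
13. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
14. R. van Handel. Chaining, interpolation, and convexity. *Journal of the European Mathematical Society*, 2018.
15. D. J. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
16. U. Feige, J. Kilian. Making games short. *STOC*, 1997.
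17. A. Chakrabarti, G. Cormode, A. McGregor, J. Thaler. Annotations in data streams. *ACM Transactions on Algorithms*, 2014.
18. S. Aaronson, A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 2009.
19. A. Ambainis, A. Nayak, A. Ta-Shma, U. Vazirani. Dense quantum coding and quantum finite automata. *Journal of the ACM*, 2002.
20. Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 2010.
21. L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 1953.
22. A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
23. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
24. S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.
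25. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
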